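\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\ddr}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\mv}{\mathbf{m}}
\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\thetav}{\boldsymbol{\theta}}
\newcommand{\tauv}{\boldsymbol{\tau}}
\newcommand{\muv}{\boldsymbol{\mu}}
\newcommand{\Sigmam}{\boldsymbol{\Sigma}}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}

\title{\textbf{A short proof of the affine robustness\\ of Dirichlet process mixtures}}
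\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arbel, Corradin and Nipoti showed that a location-scale Dirichlet process mixture of Gaussians (DPM-G) leads asymptotically to the same inference on the density whether it is fitted to a sample or to an affine image of that sample. We give a short proof of their theorem that relies on no earlier result about posterior consistency or prior support. First, we approximate the standard Gaussian by a step function on balls. Affine maps carry this one approximation to every Gaussian, so that tests can be obtained by counting the subsets of the sample cut out by ellipsoids. Second, we obtain the Kullback--Leibler property from Fatou's lemma. No covering numbers or eigenvalue estimates are needed. The argument gives almost sure convergence, for every base measure with full support and under weaker assumptions on the true density.
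\end{abstract}

\section{Introduction}\label{sec:intro}

When the coordinates of an observation are measured in unrelated units, as the position and the velocity of a star are, their relative scale is a convention. One would like the effect of this convention on a density estimate to disappear as data accumulate. \citet[Theorem~1]{Arb20} proved that it does for the location-scale Dirichlet process mixture of Gaussians (DPM-G) of \citet{Mue96}, a multivariate instance of the model of \citet{Lo84}. If one prior is updated with a sample and, separately, with an affine image of the sample, then the two posteriors merge once they are expressed in the same coordinates.

This follows from the triangle inequality as soon as both posteriors are known to be consistent in $L^1$, so the difficulty lies in consistency. Consistency of Gaussian mixtures was studied by \citet{Gho99} and \citet{Tok06} in dimension one, and by \citet{Wu10} and \citet{She13} for multivariate location mixtures. Its behaviour under rescaling of the data was considered by \citet{Shi19}. The multivariate location-scale case is due to \citet{Can17}, and the proof of \citet{Arb20}, the only one of their theorem that we know, consists in verifying the hypotheses of that work. The complete argument has three parts. The Kullback--Leibler property is adapted from \citet{Wu08}. A sieve is then cut into pieces according to the norms of the means and the condition numbers of the covariance matrices, and the covering numbers of the pieces are weighed against their prior masses by a variant of a theorem of \citet{Gho07}. Finally, these masses are bounded using the joint density of the Wishart eigenvalues, which requires many degrees of freedom. More recently, \citet{Bar26} removed several customary restrictions on the prior for univariate location mixtures, in which all components share one scale.

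Here we prove the theorem directly, with two simplifications. The main one is to place no restriction at all on the means and covariance matrices. Every Gaussian is an affine image of the standard one, and affine changes of variable preserve the $L^1$ distance. Hence the number of ellipsoids needed to approximate a Gaussian by a step function is the same however remote, narrow or elongated that Gaussian is. Ellipsoids cut out only polynomially many subsets of a sample, and the Vapnik--Chervonenkis inequality then supplies a test. The second simplification is to derive the Kullback--Leibler property from two applications of Fatou's lemma.

Several ingredients are borrowed. The passage from tests to posteriors is that of \citet{Sch65} and \citet{Bar88}, and the truncation of the stick-breaking series comes from \citet{She13} and \citet{Can17}. Comparing two densities on the set where one exceeds the other goes back to \citet{Yat85}; see also \citet{Dev01}. \citet{Cha14} combined that idea with piecewise approximation of the components in order to learn univariate mixtures. Our two-stage count is the one used by \citet{Bau89} for threshold networks, and \citet{Gin11} built tests for Bayesian asymptotics from concentration inequalities. Adding a small Gaussian component to pass from pointwise to Kullback--Leibler approximation is a device used by \citet{Ngu26}, who treats continuous positive densities under the same integrability condition as ours. Our contribution is to combine these tools with affine invariance, so that the base measure drops out of the testing problem.

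Section~\ref{sec:model} fixes the model and the notation, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusions} compares the two proofs. Complete proofs are given in Appendix~\ref{sec:proofs}.

\section{Modelling framework}\label{sec:model}

Write $\mathscr{F}$ for the set of probability densities on $\R^d$, and $F$ for the distribution with density $f\in\mathscr{F}$. An invertible affine transformation $g(\xv)=\Cm\xv+\bv$ acts on integrable functions by
\[
u\longmapsto u_g:=|\det(\Cm)|^{-1}\,u\circ g^{-1}.
\]
This action is a linear isometry of $L^1$, and it sends the density of $\Xv$ to the density of $g(\Xv)$.

Let $\Theta$ be the set of pairs $\thetav=(\muv,\Sigmam)$ with $\muv\in\R^d$ and $\Sigmam$ a positive definite $d\times d$ matrix. We denote the corresponding Gaussian density by $\phi_d(\cdot\,;\thetav)$, and the standard one by $\phi$. In the representation of \citet{Set94}, the DPM-G model with precision $\alpha>0$ and base measure $P_0$ is the random density
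\begin{equation}\label{eq:model}
\tilde f=\sum_{j=1}^\infty w_j\,\phi_d(\cdot\,;\thetav_j),\qquad w_j=v_j\prod_{i<j}(1-v_i),
\end{equation}
where the variables $v_j\sim\mathrm{Beta}(1,\alpha)$ and $\thetav_j\sim P_0$ are all independent. Its law is the prior $\Pi$. Integrals with respect to $\Pi$ are understood as expectations over these variables, and the posterior $\Pi(\cdot\mid\Xv^{(n)})$ given $\Xv^{(n)}=(\Xv_1,\dots,\Xv_n)$ is defined by Bayes' formula. \citet{Arb20} take the normal/inverse-Wishart base measure
\begin{equation}\label{eq:base}
P_0=N_d(\mv_0,\Bm_0)\times IW(\nu_0,\Sm_0).
\end{equation}
All we shall use about \eqref{eq:base} is that it has full support, meaning that it charges every non-empty open subset of $\Theta$. This is so throughout the admissible range $\nu_0>d-1$.

The observations $\Xv_1,\Xv_2,\dots$ are i.i.d.\ with true density $f^*\in\mathscr{F}$. The symbol $\E^*$ and the words `almost surely' refer to their law. The metric $\rho$ is either the $L^1$ distance $\|f_1-f_2\|_1$ or the Hellinger distance $\|\sqrt{f_1}-\sqrt{f_2}\|_2$. As the square of the latter is at most the former, it suffices to give the proofs for $L^1$.

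\section{Theoretical results}\label{sec:theory}

\subsection{DPM-G model and posterior consistency}

For an integrable function $h\geq0$, put
\[
K(h):=\int\log(f^*/h)\,\ddr F^*\in(-\infty,\infty].
\]
The prior has the Kullback--Leibler property at $f^*$ if $\Pi(f:K(f)<c)>0$ for every $c>0$. For a general prior this property ensures only weak consistency. For a DPM-G model it ensures consistency in $\rho$.

\begin{prop}\label{prop:cons}
Let $\Pi$ be the prior \eqref{eq:model}, with an arbitrary base measure. If $\Pi$ has the Kullback--Leibler property at $f^*$ then, for every $\varepsilon>0$,
\[
\Pi\bigl(f:\rho(f,f^*)<\varepsilon\mid\Xv^{(n)}\bigr)\longrightarrow1\quad\text{almost surely.}
\]
\end{prop}

The reason is a balance between two quantities. Testing $f^*$ against all mixtures of $k$ Gaussians at once costs a factor $n^{O(k)}$, while the prior probability that the terms of \eqref{eq:model} beyond the $k$th carry appreciable weight is about $k^{-k}$. When $k$ is a small multiple of $n/\log n$, the first is absorbed by the exponential power of the test and the second is exponentially small. Neither involves $P_0$.

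\subsection{Large $n$ asymptotic robustness}

We now update the same prior with $\Xv^{(n)}$ and with $g(\Xv)^{(n)}:=(g(\Xv_1),\dots,g(\Xv_n))$. Let $\Pi_2(\cdot\mid\Xv^{(n)})$ be any joint distribution on $\mathscr{F}\times\mathscr{F}$ whose marginals are $\Pi(\cdot\mid\Xv^{(n)})$ and $\Pi(\cdot\mid g(\Xv)^{(n)})$.

\begin{theo}\label{thm:asym}
Suppose that $f^*\in\mathscr{F}$ satisfies
\begin{equation}\label{eq:cond}
\int\bigl(\log^+f^*(\xv)+\|\xv\|^2\bigr)f^*(\xv)\,\ddr\xv<\infty,
\end{equation}
and let $\Pi$ be the prior \eqref{eq:model} with a base measure of full support, such as \eqref{eq:base}. Then, for every invertible affine transformation $g(\xv)=\Cm\xv+\bv$ and every $\varepsilon>0$,
\[
\Pi_2\bigl((f_1,f_2):\rho(f_1,|\det(\Cm)|\,f_2\circ g)<\varepsilon\mid\Xv^{(n)}\bigr)\longrightarrow1
\]
almost surely, and hence in probability, as $n\to\infty$.
\end{theo}

This contains Theorem~1 of \citet{Arb20}, which asserts convergence in probability for the base measure \eqref{eq:base} with $\nu_0>(d+1)(2d-3)$, under three assumptions. Their A1 is that $0<f^*<M$ for a constant $M$, and their A2 is that $f^*$ has a finite moment of some order greater than two. These two already imply \eqref{eq:cond}. Their A3, a condition on the local infima of $f^*$, is not needed, and neither are the positivity of $f^*$ and the restriction on $\nu_0$.

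\section{Conclusions}\label{sec:conclusions}

The asymptotic robustness of DPM-G models follows from two short lemmas and Schwartz's argument. Lemma~\ref{lem:ell} takes the place of the covering numbers, the stratified sieve and the summability theorem in \citet{Can17}. Lemma~\ref{lem:KL} takes the place of the support theorems of \citet{Wu08}, of their adaptation to general covariance matrices, and of the entropy lemma of \citet{Arb20}. The computations with Wishart eigenvalues have no counterpart. Beyond basic measure theory and probability, we use only the three textbook facts listed in Appendix~\ref{sec:lemmas}, none of which concerns priors or posteriors.

The proof of Proposition~\ref{prop:cons} uses nothing about the joint law of the atoms. That of Lemma~\ref{lem:KL} uses only that they are independent of the weights and that any finite number of them have jointly full support. Theorem~\ref{thm:asym} therefore also holds with a hyperprior on $(\mv_0,\Bm_0)$, as in the simulations of \citet{Arb20}. Two other settings of their numerical work, a random $\alpha$ and data with infinite variance, lie outside both their theorem and ours.

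\appendix

\section{Appendix}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:cons}}

An ellipsoid is the image of the open unit ball under an invertible affine transformation. Consider the step functions $\sum_{j=1}^Na_j\one_{E_j}$, with $a_j\in\R$ and ellipsoids $E_j$ that may overlap. Let $\mathscr{S}_N$ be a countable $L^1$-dense subset of them (countability serves only to make suprema measurable). For distributions $F$ and $G$ on $\R^d$, define the pseudometric
\[
\Delta_N(F,G):=\sup_{s\in\mathscr{S}_N}\bigl|F(s>0)-G(s>0)\bigr|.
\]
Write $\hat F_n$ for the empirical distribution of the sample, and set $D:=\binom{d+2}{2}+1$. The following lemma is proved in Appendix~\ref{sec:lemmas}.

\begin{lemma}\label{lem:ell}
Let $f^*\in\mathscr{F}$ and $\varepsilon>0$.
\begin{enumerate}
\item[{\normalfont(a)}] There is an integer $m\geq1$ such that, for every $k\geq1$ and every Gaussian mixture density $f=\sum_jw_j\phi_d(\cdot\,;\thetav_j)$ with $\sum_{j>k}w_j\leq\varepsilon$,
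\[
\tfrac12\|f-f^*\|_1\leq\Delta_{2km}(F,F^*)+3\varepsilon.
\]
\item[{\normalfont(b)}] For every distribution $F$ on $\R^d$ and all $n,N\geq1$,
\[
F^{\otimes n}\bigl(\Delta_N(\hat F_n,F)>\varepsilon\bigr)\leq8(n+1)^{DN}\e^{-n\varepsilon^2/32}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:cons}]
Fix $\varepsilon>0$ and let $U:=\{f:\|f-f^*\|_1>10\varepsilon\}$. It is enough to show that
\begin{equation}\label{eq:bayes}
\Pi(U\mid\Xv^{(n)})=\frac{\int_UR_n\,\ddr\Pi}{\int R_n\,\ddr\Pi},\qquad\text{where }R_n(f):=\prod_{i=1}^n\frac{f(\Xv_i)}{f^*(\Xv_i)},
\end{equation}
tends to zero almost surely. With $m$ as in Lemma~\ref{lem:ell}(a), set
\[
\gamma:=\frac{\varepsilon^2}{128Dm},\qquad c:=\frac{\gamma}{4},\qquad k:=\Bigl\lceil\frac{\gamma n}{\log n}\Bigr\rceil,\qquad N:=2km.
\]
The bound in Lemma~\ref{lem:ell}(b) is then $\e^{-n\varepsilon^2/64+o(n)}$. Under the prior, the residual weight is $T_k:=\sum_{j>k}w_j=\prod_{j\leq k}(1-v_j)$, and Markov's inequality gives
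\[
\Prob(T_k>\varepsilon)\leq\varepsilon^{-k}\,\E[T_k^k]=\Bigl(\frac{\alpha}{\varepsilon(\alpha+k)}\Bigr)^k=\e^{-\gamma n+o(n)}.
\]
From now on, $n$ is so large that both bounds are at most $\e^{-2cn}$.

\emph{Numerator.} Let $A_n$ be the event $\{\Delta_N(\hat F_n,F^*)\leq\varepsilon\}$. By Lemma~\ref{lem:ell}(b) and the Borel--Cantelli lemma, almost surely $A_n$ holds for all large $n$. If a mixture $f\in U$ has $T_k\leq\varepsilon$, then $\Delta_N(F,F^*)>2\varepsilon$ by Lemma~\ref{lem:ell}(a). For such an $f$ the event $A_n$ forces $\Delta_N(\hat F_n,F)>\varepsilon$, so $F^{\otimes n}(A_n)\leq\e^{-2cn}$. By Fubini's theorem,
\[
\E^*\Bigl[\one_{A_n}\int_UR_n\,\ddr\Pi\Bigr]\leq\int_UF^{\otimes n}(A_n)\,\Pi(\ddr f)\leq\e^{-2cn}+\Prob(T_k>\varepsilon)\leq2\e^{-2cn}.
\]
These expectations remain summable after multiplication by $\e^{cn}$. Hence $\e^{cn}\int_UR_n\,\ddr\Pi\to0$ almost surely.

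\emph{Denominator.} For each $f$ with $K(f)<c$, the strong law of large numbers gives $n^{-1}\log R_n(f)\to-K(f)>-c$, and so $\e^{cn}R_n(f)\to\infty$, almost surely. The set of such $f$ has positive prior mass. By Fubini's theorem and Fatou's lemma, $\e^{cn}\int R_n\,\ddr\Pi\to\infty$ almost surely. Thus the ratio \eqref{eq:bayes} tends to zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:asym}}

The hypothesis of Proposition~\ref{prop:cons} is supplied by the next lemma, also proved in Appendix~\ref{sec:lemmas}.

\begin{lemma}\label{lem:KL}
If $P_0$ has full support and $f^*$ satisfies \eqref{eq:cond}, then $\Pi$ has the Kullback--Leibler property at $f^*$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
The observations $g(\Xv_i)$ are i.i.d.\ with density $f^*_g$. This density satisfies \eqref{eq:cond} too, since a change of variable turns the corresponding integral into
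\[
\int\Bigl(\log^+\frac{f^*(\xv)}{|\det(\Cm)|}+\|\Cm\xv+\bv\|^2\Bigr)f^*(\xv)\,\ddr\xv<\infty.
\]
As $u\mapsto u_g$ is an isometry,
\[
\bigl\|f_1-|\det(\Cm)|\,f_2\circ g\bigr\|_1\leq\|f_1-f^*\|_1+\|f_2-f^*_g\|_1.
\]
The probability under $\Pi_2(\cdot\mid\Xv^{(n)})$ that the left-hand side is at least $\varepsilon$ is therefore at most
\[
\Pi\bigl(f:\|f-f^*\|_1\geq\varepsilon/2\mid\Xv^{(n)}\bigr)+\Pi\bigl(f:\|f-f^*_g\|_1\geq\varepsilon/2\mid g(\Xv)^{(n)}\bigr).
\]
Both terms tend to zero almost surely, by Lemma~\ref{lem:KL} and Proposition~\ref{prop:cons} applied to $f^*$ and to $f^*_g$.
\end{proof}

\subsection{Proof of the lemmas}\label{sec:lemmas}

We use three standard facts.
\begin{enumerate}
\item[F1.] For any $\psi\in\mathscr{F}$, the finite convex combinations of the densities $\psi_\sigma(\cdot-\muv)$, where $\psi_\sigma:=\sigma^{-d}\psi(\cdot/\sigma)$, $\sigma>0$ and $\muv\in\R^d$, are $L^1$-dense in $\mathscr{F}$. (Indeed, $f*\psi_\sigma\to f$ in $L^1$ as $\sigma\to0$, and the convolution can be discretised because translation is continuous in $L^1$.)
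\item[F2.] As $z$ ranges over a linear subspace of $\R^n$ of dimension at most $r$, the set $\{i:z_i>0\}$ takes at most $(n+1)^r$ values \citep[Theorems~13.2 and~13.9]{Dev96}.
\item[F3.] Let $\mathscr{B}$ be a countable class of Borel sets that cuts out at most $L$ distinct subsets from any $n$ points of $\R^d$. Then, for every distribution $F$ and every $\varepsilon>0$,
\[
F^{\otimes n}\Bigl(\sup_{B\in\mathscr{B}}|\hat F_n(B)-F(B)|>\varepsilon\Bigr)\leq8L\,\e^{-n\varepsilon^2/32}.
\]
This is the inequality of \citet{Vap71}, in the form given by \citet[Theorem~12.5]{Dev96}.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:ell}]
(a) Apply F1 with $\psi$ the uniform density on the unit ball. For some $m$, we obtain linear combinations $s^\circ$ and $s^*$, each of $m$ indicators of balls, such that $\|\phi-s^\circ\|_1<\varepsilon$ and $\|f^*-s^*\|_1<\varepsilon$.

For $\thetav_j=(\muv_j,\Sigmam_j)$, let $g_j(\xv):=\Sigmam_j^{1/2}\xv+\muv_j$, so that $\phi_d(\cdot\,;\thetav_j)=\phi_{g_j}$. Then $s^\circ_{g_j}$ is a linear combination of $m$ indicators of ellipsoids and, whatever $\thetav_j$ may be,
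\[
\|\phi_d(\cdot\,;\thetav_j)-s^\circ_{g_j}\|_1=\|\phi-s^\circ\|_1<\varepsilon.
\]
The step function $\sum_{j\leq k}w_js^\circ_{g_j}-s^*$ involves $(k+1)m\leq2km$ ellipsoids. Its $L^1$ distance from $u:=f-f^*$ is less than $\sum_{j\leq k}w_j\varepsilon+\sum_{j>k}w_j+\varepsilon\leq3\varepsilon$. Hence $\|u-s\|_1<3\varepsilon$ for some $s\in\mathscr{S}_{2km}$. Since $\int u=0$ and $u^+\leq u\one_{\{s>0\}}+|u-s|$ pointwise,
\[
\tfrac12\|u\|_1=\int u^+\leq F(s>0)-F^*(s>0)+3\varepsilon.
\]

(b) Fix $\xv_1,\dots,\xv_n\in\R^d$ and let $s=\sum_{j=1}^Na_j\one_{E_j}$ vary. Each ellipsoid is the set where some polynomial of degree at most two is positive, and these polynomials form a space of dimension $D-1$. By F2, the $n\times N$ matrix $(\one_{E_j}(\xv_i))_{i,j}$ takes at most $(n+1)^{(D-1)N}$ values. The vector $(s(\xv_i))_i$ lies in the column space of this matrix. By F2 again, each value of the matrix allows at most $(n+1)^N$ sets $\{i:s(\xv_i)>0\}$. The claim is now F3 with $L=(n+1)^{DN}$.
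\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:KL}]
Let $h_\ell$ and $h$ be integrable functions such that $h_\ell\to h$ almost everywhere and $h_\ell(\xv)\geq\e^{-a(1+\|\xv\|^2)}$ for a constant $a$ not depending on $\ell$. Then $\log(f^*/h_\ell)$ is bounded above by $\log^+f^*+a(1+\|\xv\|^2)$, which is $F^*$-integrable by \eqref{eq:cond}. Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\limsup_{\ell\to\infty}K(h_\ell)\leq K(h).
\end{equation}

Given $c>0$, choose $t\in(0,1)$ with $-\log(1-t)<c$. By F1 there are finite Gaussian mixtures $q_\ell$ converging to $f^*$ in $L^1$ and, after passing to a subsequence, almost everywhere. By \eqref{eq:fatou},
\[
\limsup_{\ell\to\infty}K\bigl((1-t)q_\ell+t\phi\bigr)\leq K\bigl((1-t)f^*+t\phi\bigr)\leq-\log(1-t)<c.
\]
So, for some $r$, the set
\[
W:=\Bigl\{(p_j,\tauv_j)_{j\leq r}\in\bigl((0,\infty)\times\Theta\bigr)^r:\ K\Bigl(\sum_{j\leq r}p_j\,\phi_d(\cdot\,;\tauv_j)\Bigr)<c\Bigr\}
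\]
contains a point with $\sum_jp_j=1$. Moreover $W$ is open, again by \eqref{eq:fatou}: along a sequence of parameters converging in $((0,\infty)\times\Theta)^r$, the sums converge pointwise and share a lower bound of the required form.

Stick-breaking maps $(0,1)^r$ continuously onto $\{p\in(0,\infty)^r:\sum_jp_j<1\}$, so the support of $(w_1,\dots,w_r)$ is the closure of this set. The atoms are independent of each other and of the weights, and have full support. The point just found thus lies in the support of $(w_j,\thetav_j)_{j\leq r}$, and this random vector belongs to $W$ with positive probability. When it does, $K(\tilde f)<c$, because $\tilde f\geq\sum_{j\leq r}w_j\phi_d(\cdot\,;\thetav_j)$.
\end{proof}

\end{document}
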